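\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}

\title{Sharp Privacy-Utility-Randomness Trade-offs in All Privacy Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the error of locally private distribution estimation depends on the randomness available to each user. Each user holds a sample from an unknown distribution on $k$ symbols and releases it through an $\epsilon$-private mechanism whose output has entropy at most $R$ on every input. Girgis, Data, Chaudhuri, Fragouli and Diggavi introduced this problem and gave bounds that are a factor of order $e^\epsilon$ apart. We characterize the minimax risk up to absolute constants for all $k$, $\epsilon$ and $R$. This also corrects the earlier result for small $R$: the squared error grows like $1/H_2^{-1}(R)$, not like its square. We then find exact leading constants. We do so for every $\epsilon$ at the entropies of $m$-ary randomized response with $m\le e^\epsilon+1$ dividing $k$, and for every $R$ both as $\epsilon\to0$ and, on large alphabets, as $\epsilon\to\infty$. Finally, we locate within five bits the least entropy that attains the unconstrained optimal constant. On large alphabets it is $\epsilon/2+O(1)$ nats.
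\end{abstract}

\section{Introduction}

A differentially private mechanism~\cite{DMNS} must be random, and its analysis usually treats random bits as free. In local differential privacy (LDP), those bits have to be produced by every user. Girgis et al.~\cite{G} asked how accuracy suffers when they are limited. In their model, $n$ users observe i.i.d.\ samples from a distribution $\bp$ on $k$ symbols. Each applies an $\epsilon$-LDP mechanism of entropy at most $R$, and an analyst estimates $\bp$ from the outputs.

Let $H_2$ be the binary entropy function, $p_R=H_2^{-1}(R)\le 1/2$, and $R_2=H_2(1/(e^\epsilon+1))$. Theorems 1 and 2 of~\cite{G} give lower and upper bounds on the minimax squared error that differ by a factor $32e^\epsilon$. For $\epsilon=O(1)$, they state that this error is of order
\begin{equation}\label{old}
\frac{k}{n\epsilon^2}\quad\text{if }R\ge R_2,\qquad\qquad \frac{k}{np_R^2\epsilon^2}\quad\text{if }R<R_2 .
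\end{equation}
We close the gap for all $\epsilon$, correct the second rate in~\eqref{old}, and determine exact constants.

\subsection{Motivation}

For large $\epsilon$, the unconstrained optimal error is of order $k/(n\min\{e^\epsilon,k\})$~\cite{YB18}, whereas the scheme of~\cite{G} has error of order $k/n$ however large $R$ is. The existing bounds do not say how much randomness the smaller error requires. They also do not distinguish between any two budgets above $R_2$, although $R_2$ tends to zero as $\epsilon$ grows.

\subsection{Contributions}

$\bullet$ We give the order of the minimax risk for all $k$, $\epsilon$ and $R$, under squared $\ell_2$ loss and under $\ell_1$ loss (Theorem~\ref{order}).

$\bullet$ We prove a sharp inequality between the entropy of an LDP mechanism and its Fisher information. It shows that balanced hashing followed by $m$-ary randomized response, for $m\le e^\epsilon+1$, is exactly optimal among all mechanisms of no larger entropy (Theorem~\ref{exact}).

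$\bullet$ We find the leading constant for every $R$ in the high privacy regime and, on large alphabets, in the low privacy regime. We also find it as $R\to0$ (Theorem~\ref{limits}).

$\bullet$ For all $k$ and $\epsilon$, we determine within five bits the entropy needed to attain the unconstrained optimal constant (Theorem~\ref{critical}).

\subsection{Related work}

To our knowledge, the bounds of~\cite{G} are the only earlier ones for this model. Without a randomness constraint, the rates are due to~\cite{DJW,KBR,YB18}, and Ye and Barg~\cite{YB17} showed that subset selection attains the optimal constant. The role of columns with two values was identified in~\cite{KOV}. Randomness in the central model is studied in~\cite{CSV,GKKM,KP}.

The closest line of work restricts communication. Chen, Kairouz and \"Ozg\"ur~\cite{CKO} found the rate with $b$-bit outputs, and Nam, Tan and Lee~\cite{NTL} found the exact constant with one-bit outputs. Nam, Park and Lee~\cite{NPL} attain the Ye--Barg constant with $k/\gcd(k,d)$ outputs per user, where $d$ is the optimal subset size. An entropy budget does not limit the number of outputs, so the lower bounds of these works do not apply here.

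Several of our tools are known. Hashing before randomized response~\cite{War} appears in~\cite{KBR,WBLJ}. Shvets~\cite{Shv} uses thinning by a null output under a R\'enyi constraint. The reduction of the minimax risk to a Fisher information trace appears in various forms in~\cite{YB17,BCO,NTL,Shv}; we prove a finite-sample version because we need uniformity in all parameters. What is new is the analysis of that trace under an entropy constraint.

\subsection{Paper organization}

Section~\ref{prelim} sets up the problem, Section~\ref{results} states the results, and Section~\ref{num} evaluates them on an example. Sections~\ref{pf1}--\ref{pf4} contain the proofs. Two supporting lemmas are proved in the appendices.

\section{Preliminaries and Problem Formulation}\label{prelim}

\textbf{Notation:} Logarithms are natural and entropies are in nats. Throughout, $k\ge2$ and $\epsilon,R>0$. We put $p_R=1/2$ when $R\ge\log2$, and
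\[
\lambda=e^\epsilon,\qquad \kappa=\frac{(\lambda-1)^2}{\lambda},\qquad \phi(\rho)=\epsilon\rho-\log(1-\rho),\qquad \eta(q)=-q\log q .
\]
The function $\phi$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. For $c\in\mathbb R^k$, $\bar c$ and $\Var(c)$ are the mean and variance of a uniformly chosen coordinate.

\subsection{LDP Mechanisms with Limited Randomness}

A mechanism $Q(y|x)$ maps $[k]$ to a finite output set of arbitrary size. We discard outputs that never occur. As in~\cite{G}, $Q$ is \emph{$(\epsilon,R)$-LDP} if
\[
Q(y|x)\le\lambda\, Q(y|x')\quad\text{and}\quad H(Q(\cdot|x))\le R\qquad\text{for all }x,x',y .
\]
We call $Q(\cdot|x)$ a row and $Q(y|\cdot)$ a column, and write $M_y$ and $b_y$ for the mean and the maximum of column $y$. The $\chi^2$-information of $Q$ under a uniform input, and its largest value, are
\[
\chi(Q)=\sum_y\frac{\Var(Q(y|\cdot))}{M_y},\qquad \Gamma=\Gamma_k(\epsilon,R)=\sup\{\chi(Q):Q\text{ is }(\epsilon,R)\text{-LDP}\}.
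\]
For real $m\ge1$, define
\begin{equation}\label{rr}
\rho_m=\frac{m-1}{\lambda+m-1},\qquad R_m=\phi(\rho_m),\qquad \chi_m=\kappa\rho_m(1-\rho_m)=\frac{(m-1)(\lambda-1)^2}{(\lambda+m-1)^2}.
\end{equation}
Equivalently, $R_m=\log(\lambda+m-1)-\epsilon\lambda/(\lambda+m-1)$. For integer $m$, this is the row entropy of $m$-ary randomized response, so $R_2$ has the same meaning as in~\eqref{old}. Note that $\rho_m\le1/2$ exactly when $m\le\lambda+1$. Finally, let
\[
V=\max_{d\in\{1,\dots,k-1\}}\chi_{k/d}.
\]

\subsection{Problem Formulation}

User $i$ observes $X_i\sim\bp$ and releases $Y_i\sim Q_i(\cdot|X_i)$, independently of the other users. The $(\epsilon,R)$-LDP mechanisms $Q_1,\dots,Q_n$ are fixed in advance and may differ. For the losses $\ell_2^2$ and $\ell_1$, the minimax risks are
\[
r^{\ell_2^2}=\inf_{Q_1,\dots,Q_n,\hat\bp}\ \sup_{\bp}\E\|\hat\bp(Y^n)-\bp\|_2^2,\qquad
r^{\ell_1}=\inf_{Q_1,\dots,Q_n,\hat\bp}\ \sup_{\bp}\E\|\hat\bp(Y^n)-\bp\|_1 .
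\]
Both are governed by $\Gamma$. The following lemma is proved in Appendix~\ref{appA}.

\begin{lemma}\label{reduce}
Let $N=n\Gamma/k^2$. Then $r^{\ell_1}=\Theta(\min\{1,N^{-1/2}\})$. If $N\ge12$, then $r^{\ell_2^2}=\Theta(k/(n\Gamma))$ and
\[
1-42N^{-1/3}\le \frac{nk\Gamma}{(k-1)^2}\,r^{\ell_2^2}\le 1+18N^{-1/2}.
\]
The implied constants are absolute.
\end{lemma}

Thus an exact value of $\Gamma$ gives the exact leading constant of $r^{\ell_2^2}$. Without the entropy constraint, $\Gamma$ equals $V$ (Lemma~\ref{column}), which is the result of Ye and Barg.

\section{Main Results}\label{results}

We first give the order of the risk, then exact constants, and then the budget at which the constraint stops mattering.

\subsection{The Trade-off for All Parameters}

\begin{theorem}\label{order}
For all $k,\epsilon,R$, let
\[
G=\begin{cases}
p_R\min\{\kappa,\,k\}&\text{if }R<R_2,\\[2pt]
\min\left\{\kappa,\ k,\ \dfrac{\kappa R}{1+\epsilon}\right\}&\text{if }R\ge R_2 .
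\end{cases}
\]
Then $G/512\le\Gamma\le2G$. Consequently, with absolute constants,
\[
r^{\ell_1}=\Theta\left(\min\left\{1,\frac{k}{\sqrt{nG}}\right\}\right)\ \text{ for all }n,\qquad
r^{\ell_2^2}=\Theta\left(\frac{k}{nG}\right)\ \text{ for }n\ge Ck^2/G .
\]
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c||c|c|}\hline
 & $R<R_2$ & $R\ge R_2$\\ \hline\hline
$\epsilon\le1$ & $\frac{k}{np_R\epsilon^2}$ & $\frac{k}{n\epsilon^2}$\\ \hline
$1<\epsilon\le\log k$ & $\frac{k}{np_Re^\epsilon}$ & $\frac{k}{ne^\epsilon}\max\{1,\frac{\epsilon}{R}\}$\\ \hline
$\epsilon>\max\{1,\log k\}$ & $\frac1{np_R}$ & $\frac1n\max\{1,\frac{k\epsilon}{Re^\epsilon}\}$\\ \hline
\end{tabular}
\caption{Order of $r^{\ell_2^2}$. Only the top right entry is determined by~\cite{G}.}
\end{table}

When $e^\epsilon\gg k$, the risk drops by a factor of order $e^\epsilon/k$ as $R$ reaches $R_2$.

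\begin{remark}
Theorem~\ref{order} contradicts the case $R<R_2$ of Theorem 1 and Corollary 1 in the arXiv version of~\cite{G}. The error is in Lemma 2 there, which bounds $\sum_y (Q(y|x)-Q(y|x'))^2/(Q(y|x)+Q(y|x'))$ by $2p_R^2(1-e^{-\epsilon})^2$. For the admissible rows $(p_R,1-p_R)$ and $(p_Re^{-\epsilon},1-p_Re^{-\epsilon})$, the first summand alone is $p_R(1-e^{-\epsilon})^2/(1+e^{-\epsilon})$. This is linear in $p_R$ and exceeds the claimed bound for small $R$.
\end{remark}

\subsection{Exact Constants}

\begin{theorem}\label{exact}
For all $k,\epsilon,R$,
\[
\Gamma\le\kappa\bar\rho(1-\bar\rho),\qquad\text{where }\bar\rho=\min\{\phi^{-1}(R),1/2\}.
\]
If $R=R_m$ for an integer $2\le m\le\min\{k,e^\epsilon+1\}$, then $\left(1-\frac{m^2}{2k^2}\right)\chi_m\le\Gamma\le\chi_m$. If moreover $m$ divides $k$, then $\Gamma=\chi_m$, that is,
\[
\lim_{n\to\infty}n\,r^{\ell_2^2}=\frac{(k-1)^2(e^\epsilon+m-1)^2}{k(m-1)(e^\epsilon-1)^2}.
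\]
\end{theorem}

For $m=2$ this is the one-bit constant of~\cite{NTL}, now shown to be optimal over all output alphabets at the same entropy. The next theorem covers budgets other than the $R_m$.

\begin{theorem}\label{limits}
\begin{itemize}
\item[(i)] (High privacy.) For all $k,\epsilon,R$,
\[
e^{-2\epsilon}\,\frac{Vp_R}{1-p_R}\le\Gamma\le e^{\epsilon}\,\frac{Vp_R}{1-p_R}.
\]
\item[(ii)] (Little randomness.) For fixed $k$ and $\epsilon$, $\Gamma=(1+o(1))Vp_R$ as $R\to0$.
\item[(iii)] (Low privacy.) Let $\epsilon\to\infty$ and $k/e^\epsilon\to\infty$. The following hold uniformly in $R$. If $R_m\le R<R_{m+1}$ for an integer $1\le m\le e^\epsilon$, then
\begin{equation}\label{saw}
\Gamma=(1+o(1))\left(\chi_m+\frac{e^\epsilon(R-R_m)}{(\sqrt{L}+\sqrt{L+\epsilon})^2}\right),\qquad L=\log\frac1{p_R}.
\end{equation}
If $R\ge R_{\lfloor e^\epsilon\rfloor+1}$, then $\Gamma=(1+o(1))e^\epsilon/4$.
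\end{itemize}
\end{theorem}

\begin{remark}
Two scalings show the shape of~\eqref{saw}. If $R=\beta\epsilon$ with $0<\beta\le1/2$ fixed, then $\Gamma\sim e^\epsilon\beta(1-\beta)$. If $R=t\epsilon e^{-\epsilon}$ with $t>0$ fixed and not an integer, then
\[
\Gamma\to\lfloor t\rfloor+(3-2\sqrt2)(t-\lfloor t\rfloor).
\]
This limit jumps each time one more bucket of randomized response becomes affordable.
\end{remark}

\subsection{The Critical Amount of Randomness}

Let $R^*=\inf\{R:\Gamma_k(\epsilon,R)=V\}$ be the budget needed to attain the unconstrained optimal constant.

\begin{theorem}\label{critical}
Let $d$ be the largest maximizer in the definition of $V$, and let $m=k/d$. Then
\[
R_m\le R^*\le R_m+5\log2 ,
\]
and $R^*=R_m$ if $d$ divides $k$. As $k\to\infty$ with $\epsilon$ fixed, $R_m\to\epsilon/2+\log2$.
\end{theorem}

So $\epsilon/2+O(1)$ nats suffice on large alphabets, whatever the arithmetic of $k$. For comparison, the entropy of subset selection grows linearly in $k$, and the construction of~\cite{NPL} can need $k$ outputs.

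\begin{remark}\label{scope}
Our lower bounds on the risk remain valid if $Q_i$ may depend on earlier outputs and on free public randomness (Appendix~\ref{appA}). Our schemes use neither. One may also define the budget as the entropy of a key $U$ with $Y=f(X,U)$. This is more restrictive, since $H(Y|X=x)\le H(U)$. Theorems~\ref{order}, \ref{exact} and~\ref{limits}(ii)--(iii) hold for that definition too, because the rows of each mechanism used there are rearrangements of a single distribution.
\end{remark}

We do not obtain a closed form for $\Gamma$ at fixed $\epsilon$ between consecutive $R_m$, and we do not treat squared error for $n<Ck^2/G$.

\section{Numerical Evaluation}\label{num}

Take $e^\epsilon=63$ and $k$ a large multiple of $64$. Theorem~\ref{exact} gives the following values.
\begin{center}
\begin{tabular}{|c||c|c|c|c|}\hline
$m$ & 2 & 4 & 16 & 64\\ \hline
$R_m$ in bits & 0.116 & 0.339 & 1.458 & 3.989\\ \hline
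$\lim_n nk\,r^{\ell_2^2}/(k-1)^2$ & 1.066 & 0.378 & 0.106 & 0.066\\ \hline
\end{tabular}
\end{center}
At all four budgets, the bounds of~\cite{G} place $nr^{\ell_2^2}/k$ only between about $0.001$ and $2.13$. The last column is the unconstrained optimum, and by Theorem~\ref{critical} no smaller budget attains it.

\section{The Trade-off (Proofs of Theorem~\ref{order} and Theorem~\ref{exact})}\label{pf1}

\subsection{Lower Bound on the Minimax Risk Using Column Maxima}

By Lemma~\ref{reduce}, we need upper bounds on $\chi(Q)$. The first is the known bound that ignores entropy.

\begin{lemma}\label{column}
If $c\in\mathbb R^k$ is positive and $\max c\le\lambda\min c$, then $\Var(c)\le V\bar c^2$. Equality holds exactly when $c$ is proportional to a vector in $\{1,\lambda\}^k$ whose number $d$ of entries $\lambda$ maximizes $\chi_{k/d}$. Hence $\Gamma\le V\le\min\{\kappa/4,k\}$.
\end{lemma}
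\begin{proof}
Scale $c$ into $[1,\lambda]^k$. Then $c/\bar c$ is a convex combination of the vectors $v/\bar v$ with $v\in\{1,\lambda\}^k$. The variance of $v/\bar v$ is $\chi_{k/d}$ if $v$ has $1\le d<k$ entries equal to $\lambda$, and is zero if $v$ is constant. Variance is strictly convex on vectors of mean one, which gives the inequality and its equality case. Summing over columns gives $\chi(Q)\le V$. Finally, $\chi_m\le\min\{\kappa/4,m-1\}$ by~\eqref{rr}.
\end{proof}

Subset selection attains $\chi(Q)=V$, since all its columns are equality cases.

The main step is to compare both information and entropy with one quantity, the sum $B$ of the column maxima. Its logarithm is the maximal leakage of $Q$~\cite{IWK}.

\begin{lemma}\label{key}
Let $Q$ be $\epsilon$-LDP, $B=\sum_yb_y$, and $\rho=(B-1)/(\lambda-1)$. Then $0\le\rho<1$, and
\[
\chi(Q)\le\kappa\rho(1-\rho),\qquad H(Q(\cdot|x))\ge\phi(\rho)\quad\text{for every }x .
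\]
\end{lemma}
\begin{proof}
All entries of column $y$ lie in $[b_y/\lambda,b_y]$, and $B\ge1$. Summing a row in which $b_y$ is attained gives $1\ge b_y+(B-b_y)/\lambda$. Therefore
\begin{equation}\label{cap}
0<b_y\le\frac{\lambda-B}{\lambda-1}=1-\rho\qquad\text{for every }y .
\end{equation}

For the information bound, average $(b_y-Q(y|x))(Q(y|x)-b_y/\lambda)\ge0$ over $x$. This gives the Bhatia--Davis inequality~\cite{BD}, $\Var(Q(y|\cdot))\le(b_y-M_y)(M_y-b_y/\lambda)$. For a nonempty set $\mathcal A$ of outputs, put $B'=\sum_{\mathcal A}b_y$ and $T=\sum_{\mathcal A}M_y$. By Cauchy--Schwarz, $\sum_{\mathcal A}b_y^2/M_y\ge B'^2/T$, so
\begin{equation}\label{var}
\sum_{y\in\mathcal A}\frac{\Var(Q(y|\cdot))}{M_y}\le\Big(1+\frac1\lambda\Big)B'-T-\frac1\lambda\sum_{y\in\mathcal A}\frac{b_y^2}{M_y}\le\frac{(B'-T)(T-B'/\lambda)}{T}.
\end{equation}
Taking all outputs gives $\chi(Q)\le(B-1)(1-B/\lambda)=\kappa\rho(1-\rho)$.

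For the entropy bound, the concave function $\eta$ lies above its chord on $[b/\lambda,b]$:
\begin{equation}\label{chord}
\eta(q)\ge q\log\frac1b+\epsilon\,\frac{b-q}{\lambda-1}\qquad(b/\lambda\le q\le b).
\end{equation}
Apply this with $q=Q(y|x)$ and $b=b_y$, sum over $y$, and use~\eqref{cap}. We get $H(Q(\cdot|x))\ge-\log(1-\rho)+\epsilon\rho$.
\end{proof}

Since $\rho(1-\rho)$ increases up to its maximum at $1/2$, Lemma~\ref{key} proves the upper bounds in Theorem~\ref{exact}.

Below $R_2$ there is a further obstruction. Suppose a row has entropy at most $R<\log2$. Its largest entry $a$ satisfies $-\log a\le R$ and $H_2(a)\le R$, so $a\ge1-p_R>1/2$. We call the corresponding output the \emph{mode} of the row.

\begin{lemma}\label{low}
If $R<R_2$, then $\Gamma\le Vp_R/(1-p_R)$.
\end{lemma}
\begin{proof}
Here $p_R<1/(\lambda+1)$. Two rows with different modes would have a likelihood ratio at least $(1-p_R)/p_R>\lambda$. So all rows share a mode $y_0$. Put $t_x=1-Q(y_0|x)\le p_R$; we may assume that $t\ne0$.

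By Lemma~\ref{column}, the other columns contribute at most $V\bar t$ to $\chi(Q)$. Their sum $t$ also satisfies the hypothesis of that lemma, so column $y_0$ contributes $\Var(t)/(1-\bar t)\le V\bar t^2/(1-\bar t)$. The total is at most $V\bar t/(1-\bar t)$.
\end{proof}

Now $\Gamma\le2G$ follows. For $R<R_2$, use Lemmas~\ref{column} and~\ref{low}. For $R\ge R_2$, use Lemmas~\ref{column} and~\ref{key} together with $\phi(\rho)\ge(1+\epsilon)\rho$.

\subsection{Upper Bound on the Minimax Risk Using Hashed Randomized Response}

For an integer $1\le m\le k$, split $[k]$ into $m$ buckets whose sizes differ by at most one. Let $P_m$ report the bucket of the input with probability $\lambda/(\lambda+m-1)$, and each other bucket with probability $1/(\lambda+m-1)$. This mechanism is $(\epsilon,R_m)$-LDP, and $P_1$ has a constant output.

\begin{lemma}\label{hash}
We have $\chi(P_m)\ge\left(1-\frac{m^2}{2k^2}\right)\chi_m\ge\chi_m/2$, and $\chi(P_m)=\chi_m$ if $m$ divides $k$.
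\end{lemma}

The computation is in Appendix~\ref{appB}. With Lemma~\ref{reduce}, it completes the proof of Theorem~\ref{exact}.

We also use mixtures. Run $Q'$ with probability $\tau$ and $Q''$ otherwise, with disjoint output labels. The result is $\epsilon$-LDP if both mechanisms are. Its information, and its row entropies in terms of those of $Q'$ and $Q''$, are
\begin{equation}\label{mix}
\tau\chi(Q')+(1-\tau)\chi(Q'')\qquad\text{and}\qquad H_2(\tau)+\tau H'+(1-\tau)H'' .
\end{equation}
We will use $\eta(\tau)\le H_2(\tau)\le\eta(\tau)+\tau$.

To prove $\Gamma\ge G/512$, put $W=\min\{\kappa,k\}$ and $m^*=\min\{k,\lfloor\lambda\rfloor+1\}\ge2$. If $m^*=\lfloor\lambda\rfloor+1$, then $1/3\le\rho_{m^*}\le1/2$ and $\chi_{m^*}\ge2\kappa/9$. Otherwise $2\le k\le\lambda$, and $\chi_{m^*}\ge(k/2)(\lambda/2)^2/(2\lambda)^2=k/32$. In both cases $\chi(P_{m^*})\ge W/64$.

\emph{Case $R\ge R_2$.} Let $m\ge2$ be the largest integer with $m\le m^*$ and $R_m\le R$. If $m=m^*$, we are done. Otherwise $\rho_{m+1}\le\min\{1/2,2\rho_m\}$, so
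\[
R<R_{m+1}\le(\epsilon+2)\rho_{m+1}\le4(1+\epsilon)\rho_m .
\]
Hence $\Gamma\ge\chi_m/2\ge\kappa\rho_m/4\ge\kappa R/(16(1+\epsilon))$.

\emph{Case $R<R_2$.} Let $L=\log(1/p_R)$. Then $L\ge\log(\lambda+1)\ge\log m^*\ge R_{m^*}$, and $L\ge\log2$. Mix $P_{m^*}$, with probability $\tau=p_R/8$, and $P_1$. By~\eqref{mix}, each row has entropy at most
\[
\tau(L+\log8+1)+\tau L\le8\tau L=p_RL\le R .
\]
The information is at least $p_RW/512$.

Together with Lemma~\ref{reduce}, this proves Theorem~\ref{order}.\qed

\section{Limiting Regimes (Proof of Theorem~\ref{limits})}\label{pf3}

In this section $p=p_R$ and $L=\log(1/p)$.

\subsection{High Privacy and Little Randomness}

\emph{Part (i).} For $R<R_2$, the upper bound follows from Lemma~\ref{low}. For $R\ge R_2$, it follows from $\Gamma\le V$ and $p/(1-p)\ge1/\lambda$.

For the lower bound, use a binary mechanism of the form considered in~\cite{G}. Let $t_x=Q(1|x)$ equal $p$ on $d$ inputs and $p/\lambda$ on the others, where $d$ maximizes $\chi_{k/d}$. Since $p\le1/2$, both row entropies are at most $R$, and
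\[
\frac{\lambda-p}{1-p}\le2\lambda-1\le\lambda^2 .
\]
This inequality shows that the column of output $0$ also satisfies the privacy constraint. By Lemma~\ref{column}, $\Var(t)=V\bar t^2$. Therefore
\[
\chi(Q)=\frac{V\bar t}{1-\bar t}\ge\frac{Vp}{\lambda-p}\ge\lambda^{-2}\frac{Vp}{1-p}.
\]

\emph{Part (ii).} The upper bound is Lemma~\ref{low}. Let $H_0$ be the row entropy of optimal subset selection. For $L>1$, mix that mechanism, with probability $\tau=p(L-1)/(L+H_0)$, and $P_1$. Since $\tau\log(p/\tau)\le p-\tau$, each row has entropy at most $\tau(L+H_0)+p=pL\le R$. The information is $\tau V$, and $\tau/p\to1$ as $R\to0$.

\subsection{Low Privacy}

We prove part (iii) along an arbitrary sequence of parameters. Passing to a subsequence, we may assume that $R\ge R_{\lfloor\lambda\rfloor+1}$ throughout, or that $m\to\infty$, or that $m$ is constant. By Lemma~\ref{hash}, $\chi(P_j)=(1+o(1))\chi_j$ uniformly for $j\le\lambda+1$. The first case follows from this, since $\chi_{\lfloor\lambda\rfloor+1}\sim\kappa/4\sim\lambda/4$ and $\Gamma\le\kappa/4$.

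Write
\[
D=(\sqrt L+\sqrt{L+\epsilon})^2,\qquad F=\chi_m+\lambda(R-R_m)/D .
\]
Differentiating $R_m$ in $m$ gives $R_{m+1}-R_m\le(1+\epsilon)/\lambda$. As $D\ge\epsilon$, the second term of $F$ is bounded. If $m\to\infty$, then $\chi_m\to\infty$, and Theorem~\ref{exact} gives
\[
(1-o(1))\chi_m\le\Gamma\le\chi_{m+1}\le\frac m{m-1}\chi_m .
\]
This settles the second case.

From now on $m$ is constant, so $R=O(\epsilon/\lambda)$. From $pL\le R\le p(L+1)$ we get $L\ge(1-o(1))\epsilon$, $D=\Theta(L)$ and $p=\Theta(R/L)$. Also $\lambda R/D=O(F)$: the two quantities are equal if $m=1$, while for $m\ge2$ we have $\lambda R/D=O(1)$ and $F\ge1-o(1)$. In particular $p=o(F)$. Since $\chi_m=(1+o(1))(m-1)$ and $R_m=(1+o(1))(m-1)\epsilon/\lambda$,
\begin{equation}\label{F}
F=m-1+\frac{\lambda}{D}\Big(R-\frac{(m-1)\epsilon}{\lambda}\Big)+o(F).
\end{equation}

\emph{Upper bound on $\Gamma$.} Let $Q$ be $(\epsilon,R)$-LDP, with $j$ distinct modes among its rows. We first show that $j\le m$.

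Suppose that $m+1$ rows have distinct modes. Among them, take the row whose modal probability $a$ is smallest. It gives probability at least $a/\lambda$ to each of the other $m$ modes. Merge all remaining outputs into one of these $m$; this does not increase the entropy. The resulting probability vector lies in the polytope
\[
\Big\{(a,q_1,\dots,q_m):\ a\ge\tfrac12,\ q_i\ge a/\lambda,\ a+\sum_iq_i=1\Big\}.
\]
Each vertex either has all $q_i=a/\lambda$, and entropy $R_{m+1}$, or has $a=1/2$, and entropy at least $\log2$. By concavity, the row has entropy at least $\min\{R_{m+1},\log2\}>R$, a contradiction.

The columns of the modes have total mean at least $1-p$. They contribute at most $\sum(b_y-M_y)\le j-1+p$ to $\chi(Q)$. For the other columns, put $T=\sum M_y\le p$ and $s=\sum b_y/\lambda\le T$. By~\eqref{var}, they contribute at most $\lambda s(T-s)/T$, which we read as zero if $T=0$.

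We next bound the average row entropy from below. In each row, the $j-1$ modes other than its own have probabilities in $[(1-p)/\lambda,p]$, where $\eta$ is increasing. They contribute at least $(j-1)(1-p)\epsilon/\lambda$. Every output that is not a mode has $b_y\le p$. By~\eqref{chord}, averaged over $x$, these outputs contribute at least $TL+\epsilon s-\epsilon p/(\lambda-1)$. Since $p\epsilon/\lambda=o(R)$,
\[
(T-s)L+s(L+\epsilon)\le R-(j-1)\epsilon/\lambda+o(R).
\]
By Cauchy--Schwarz, the left side is at least $Ds(T-s)/T$. Hence
\[
\chi(Q)\le j-1+\frac\lambda D\Big(R-\frac{(j-1)\epsilon}{\lambda}\Big)+o(F),
\]
with an error term that does not depend on $Q$. The right side is nondecreasing in $j$, because $D\ge\epsilon$. By $j\le m$ and~\eqref{F}, $\Gamma\le(1+o(1))F$.

\emph{Lower bound on $\Gamma$.} Put $E=\sqrt{L(L+\epsilon)}$ and $\rho^*=\sqrt{L/D}$. Then
\[
L+\epsilon\rho^*=E,\qquad \rho^*(1-\rho^*)=E/D ,
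\]
and eventually $1/3\le\rho^*\le1/2$. Let $m'$ be the largest integer with $\rho_{m'}\le\rho^*$. Then $\rho^*-\rho_{m'}\le1/\lambda$, so $\chi(P_{m'})=(1+o(1))\lambda E/D$. Moreover $R_{m'}\le\epsilon\rho^*+\log2$.

Fix $\xi\in(0,1)$. If $R-R_m\le\xi R$, then $P_m$ has information $(1-O(\xi)-o(1))F$. Otherwise mix $P_{m'}$, with probability $\tau=(1-\xi)(R-R_m)/E$, and $P_m$. Here $\tau=\Theta_\xi(p)$, so $H_2(\tau)\le\tau(L+O_\xi(1))$. By~\eqref{mix}, each row has entropy at most $R_m+\tau(E+O_\xi(1))$, which is eventually at most $R$. The information is at least $(1-\xi-o(1))F$. Letting $\xi\to0$ completes the proof.\qed

\section{Critical Randomness (Proof of Theorem~\ref{critical})}\label{pf4}

Put $f=d/k=1/m$ and $Z=1+(\lambda-1)f$. Then $V=(\lambda-1)^2f(1-f)/Z^2$. Comparing $f$ with $1-f$ shows that $f\le1/2$. The function $\chi_u$ of $u\ge1$ is continuous and unimodal, with its maximum at $u=\lambda+1$. So $m\to\lambda+1$ and $R_m\to\phi(1/2)=\epsilon/2+\log2$ as $k\to\infty$.

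\subsection{Necessity}

Consider the compact set of vectors $c\ge0$ with $\bar c=1$ and $\max c\le\lambda\min c$. By Lemma~\ref{column} and the choice of $d$, every maximizer of $\Var(c)$ on this set satisfies
\[
\max c\ge B_0:=\lambda/Z=1+(\lambda-1)\rho_m .
\]
So for each $\xi\in(0,1)$ there is $\zeta>0$ such that $\max c\le B_0-\xi$ implies $\Var(c)\le V-\zeta$.

Apply this to the normalized columns of a mechanism $Q$. The outputs with $b_y/M_y\le B_0-\xi$ have total mass $\sum M_y\le(V-\chi(Q))/\zeta$. Thus $\chi(Q)\to V$ forces $\liminf\sum_yb_y\ge B_0$. If $\Gamma_k(\epsilon,R)=V$, Lemma~\ref{key} therefore gives $R\ge\phi(\rho_m)=R_m$.

\subsection{Sufficiency}

If $d$ divides $k$, the mechanism $P_m$ attains $V$ with entropy $R_m$. In general, we need a weighted family of $d$-sets that covers all inputs exactly equally and has most of its weight on $O(m)$ sets. We build it in levels, each of which corrects the rounding error of the previous ones.

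Let $K=\lceil3m\rceil\le4m$. For $j\ge0$, choose $z_j\in\mathbb Z^k$ with coordinate sum $(2^j-1)Kd$ and each coordinate equal to the floor or the ceiling of $(2^j-1)Kf$. In particular $z_0=0$. For $j\ge1$, put $a_j=z_j-2z_{j-1}$. Its coordinates sum to $Kd$, and $|a_{j,x}-Kf|<3\le Kf$. Thus
\begin{equation}\label{levels}
0\le a_{j,x}\le2Kf\le K,\qquad \sum_{j\ge1}2^{-j}a_{j,x}=\lim_{j\to\infty}2^{-j}z_{j,x}=Kf .
\end{equation}
List each $x$ consecutively $a_{j,x}$ times, and deal this list cyclically into $K$ piles, as in the wrap-around rule of~\cite{McN}. This gives $d$-sets $S_{j,1},\dots,S_{j,K}$, exactly $a_{j,x}$ of which contain $x$.

On input $x$, draw a pair $(J,I)$ with
\[
\Pr[(J,I)=(j,i)]=\frac{2^{-j}}{KZ}\,\lambda^{\mathbf 1\{x\in S_{j,i}\}},
\]
and output the set $S_{J,I}$. By~\eqref{levels}, these probabilities sum to one, and $\Pr[x\in S_{J,I}]=\lambda f/Z$. The output alphabet is finite. Each column is an equality case of Lemma~\ref{column}, so the mechanism is $\epsilon$-LDP and has information $V$.

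Again by~\eqref{levels}, $\Pr[J=j]\le2^{1-j}$, so $\E J\le1+\sum_{j\ge2}2^{2-j}=3$. Since $R_m=\log(mZ)-\epsilon\lambda f/Z$, each row has entropy at most
\[
H(J,I)=\log(KZ)-\frac{\epsilon\lambda f}{Z}+\E J\,\log2\le R_m+\log4+3\log2 .
\]
This completes the proof.\qed

\appendix

\section{Proof of Lemma~\ref{reduce}}\label{appA}

Let $\bu$ be the uniform distribution and $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$. Note that $\|\Pi c\|_2^2=k\Var(c)$. The proof uses only that the class of mechanisms is closed under relabeling the inputs.

\subsection{Lower Bound}

We use the van Trees argument~\cite{GL,BCO}. Fix $0<\delta\le1/2$ and put $a=\delta/(2k)$. Draw $\theta_1,\dots,\theta_k$ independently with density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$, which has Fisher information $\pi^2/a^2$. Set $\bp=\bu+\Pi\theta$, so that $|\bp_x-1/k|\le\delta/k$ for all $x$.

Let $S$ be the gradient in $\theta$ of the logarithm of the joint density of $(\theta,Y^n)$. Integration by parts gives $\E\langle\hat\bp-\bp,S\rangle=\operatorname{tr}\Pi=k-1$. The vector $S$ is the score of the prior plus one score for each user, and these terms are orthogonal. Given $\theta$, the score of a user with mechanism $Q$ has second moment
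\[
\sum_y\frac{\|\Pi Q(y|\cdot)\|_2^2}{\sum_xQ(y|x)\bp_x}\le\frac{k\chi(Q)}{1-\delta}\le\frac{k\Gamma}{1-\delta}.
\]
If mechanisms depend on earlier outputs, the scores are martingale differences and the same bounds apply. Public randomness is handled by conditioning on it. By Cauchy--Schwarz, every estimator satisfies
\begin{equation}\label{vt}
\E\|\hat\bp-\bp\|_2^2\ge\frac{(k-1)^2}{k^3}\left(\frac N{1-\delta}+\frac{4\pi^2}{\delta^2}\right)^{-1}.
\end{equation}

For $N\ge12$, the choice $\delta=N^{-1/3}$ gives the factor $1-42N^{-1/3}$. For any $N$, the choice $\delta=\min\{1/2,N^{-1/2}\}$ gives $\E\|\hat\bp-\bp\|_2^2\ge\delta^2/(168k)$. This is the lower bound on the order of $r^{\ell_2^2}$.

For $\ell_1$, clip each coordinate of $\hat\bp$ to within $\delta/k$ of $1/k$, which cannot increase the error under this prior. Then $\|\hat\bp-\bp\|_2^2\le(2\delta/k)\|\hat\bp-\bp\|_1$. As~\eqref{vt} applies to the clipped estimator, $r^{\ell_1}\ge\delta/336$.

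\subsection{Upper Bound}

Let $N\ge12$. Take an $(\epsilon,R)$-LDP mechanism $Q$ for which $\chi=\chi(Q)$ satisfies $\nu:=n\chi/k^2>3$. Let $w_y=Q(y|\cdot)/(kM_y)$ be the posterior under a uniform input, and define
\[
s(y)=w_y-\bu,\qquad A=k\sum_yM_y\,s(y)s(y)^{\mathsf T},\qquad g_x=\sum_yQ(y|x)\|s(y)\|_2^2 .
\]
Under $\bp$, output $y$ has probability $M_y(1+k\langle s(y),\bp-\bu\rangle)$, and $\sum_yM_ys(y)=0$. Hence $\E_\bp s(Y)=A(\bp-\bu)$. Also $\operatorname{tr}A=\sum_xg_x=\chi$, $A\mathbf 1=0$ and $0\le g_x\le1$. For $v\perp\mathbf 1$, Jensen's inequality gives
\[
v^{\mathsf T}Av=k\sum_yM_y\langle w_y,v\rangle^2\le k\sum_yM_y\sum_xw_y(x)v_x^2=\|v\|_2^2,
\]
so $\|A\|\le1$.

Give user $i$ the mechanism $Q$ with its inputs relabeled by an independent uniform permutation. Let $s_i,A_i,g_i$ be the corresponding objects. By symmetry, $\E A_i=\chi\Pi/(k-1)$ and $\E g_{i,x}=\chi/k$.

We use the matrix Chernoff bound~\cite[Theorem 1.1]{Tro}. For a sum of independent positive semidefinite $q\times q$ matrices of norm at most one, whose mean has smallest eigenvalue $\mu$, it states that the smallest eigenvalue of the sum is at most $(1-\gamma)\mu$ with probability at most $qe^{-\gamma^2\mu/2}$. Take $\gamma=\sqrt{3/\nu}$. Apply this bound to $\sum_iA_i$ on $\mathbf 1^\perp$, and the scalar Chernoff bound to each $\sum_ig_{i,x}$. Except with probability $2ke^{-k}<1$,
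\[
A_*:=\sum_iA_i\succeq(1-\gamma)\frac{n\chi}{k-1}\Pi,\qquad \max_x\sum_ig_{i,x}\le(1+\gamma)\frac{n\chi}k .
\]
Fix permutations with these properties; they do not depend on $\bp$.

The estimator $\hat\bp=\bu+A_*^{-1}\sum_is_i(Y_i)$, with the inverse taken on $\mathbf 1^\perp$, is unbiased. By independence, for every $\bp$,
\[
\E\|\hat\bp-\bp\|_2^2\le\|A_*^{-1}\|^2\sum_i\sum_x\bp_xg_{i,x}\le\frac{1+\gamma}{(1-\gamma)^2}\cdot\frac{(k-1)^2}{nk\chi}.
\]
Projecting onto the simplex does not increase this error. Now let $\chi\uparrow\Gamma$. For $\gamma=\sqrt{3/N}\le1/2$, the first factor is at most $1+10\gamma$, hence at most $\min\{6,1+18N^{-1/2}\}$. Finally, $r^{\ell_1}\le(k\,r^{\ell_2^2})^{1/2}\le\sqrt{6/N}$ for $N\ge12$, and $r^{\ell_1}\le2$ always.\qed

\section{Proof of Lemma~\ref{hash}}\label{appB}

The case $m=1$ is trivial, so let $m\ge2$. Put $\Lambda=\lambda+m-1$, and let $f_y$ be the fraction of inputs in bucket $y$. Then
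\[
b_y=\frac\lambda\Lambda,\qquad M_y-\frac1m=\frac{\lambda-1}{\Lambda}\Big(f_y-\frac1m\Big).
\]
Each column takes only the values $b_y$ and $b_y/\lambda$, so the first inequality in~\eqref{var} is an equality. Therefore
\[
\chi_m-\chi(P_m)=\frac{\lambda}{\Lambda^2}\Big(\sum_y\frac1{M_y}-m^2\Big)=\frac{\lambda m^2}{\Lambda^2}\sum_y\frac{(M_y-1/m)^2}{M_y}.
\]
This vanishes if $m$ divides $k$.

In general, $f_y\ge1/(2m)$, so $M_y\ge1/(2m)$. Also $\sum_y(f_y-1/m)^2\le m/(4k^2)$, because the bucket sizes differ by at most one. Using $\Lambda^2\ge4\lambda(m-1)$, we obtain
\[
\frac{\chi_m-\chi(P_m)}{\chi_m}\le\frac{\lambda m^4}{2\Lambda^2k^2(m-1)}\le\frac{m^4}{8k^2(m-1)^2}\le\frac{m^2}{2k^2}.
\]
This proves the lemma.\qed

\end{document}
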